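\documentclass{article}

\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\eps}{\epsilon}

\title{A Short Proof of the R\'enyi Differential Privacy\\ of the Shuffle Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Girgis, Data, Diggavi, Suresh, and Kairouz bounded the R\'enyi differential privacy (RDP) of $n$ shuffled messages produced by an arbitrary discrete $\eps_0$-locally private randomizer. Their proof reduces the problem to special datasets of random size. We give a short proof that makes no reduction and has no cases. Exchanging the messages of two clients leaves the histogram unchanged, so certain terms can be added to the likelihood ratio at no cost. With these terms, one exponential inequality yields both estimates that the theorem requires. Beyond convexity, the only tool is Hoeffding's lemma. The conclusion is also stronger than the original: the additive term $e^{\eps_0\lambda-(n-1)/(8e^{\eps_0})}$ disappears.
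\end{abstract}

\section{Introduction}\label{sec:intro}

In the shuffle model \cite{EFM19,CSU19}, every client applies a locally differentially private (LDP) randomizer to its data, and the server sees the resulting messages in random order. Losing the order strengthens privacy. When many such rounds are run, it is convenient to measure the gain in R\'enyi differential privacy (RDP) \cite{Mir17}, whose parameters add under composition.

The main theorem of Girgis et al.\ \cite[Theorem~1]{GDD21} is an explicit RDP bound for all discrete LDP randomizers, all $n$, and all integer orders. Its proof writes the output law of each client as a mixture. Joint convexity and a monotonicity lemma then reduce the problem to datasets in which all clients but one hold the same value. That case is handled by a multinomial computation and an optimization over a polytope. The reduced dataset has random size, so a Chernoff bound is needed for the event that it is too small, and this event contributes an extra term to the result. We ask:
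\begin{quote}
\emph{Can the bound be proved directly on the given pair of datasets?}
\end{quote}

It can. The proof rests on two short lemmas.
\begin{itemize}
\item The likelihood ratio of the shuffled output is the conditional expectation, given the histogram, of a function of one message. For each other client we write down a term whose conditional expectation is zero, because it changes sign when two messages are exchanged (Lemma~\ref{lem:swap}).
\item After adding these terms, we apply Jensen's inequality and are left with a product over the clients. Convexity of the exponential bounds each factor (Lemma~\ref{lem:one}).
\end{itemize}
The resulting inequality gives both the variance and the sub-Gaussian constant of the likelihood ratio. No exceptional event occurs, so the extra term of \cite{GDD21} is absent. The whole argument is in Sections~\ref{sec:conc} and~\ref{sec:upper}.

\subsection*{Related Work}

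\paragraph{Decomposition arguments:} The privacy blanket of Balle et al.\ \cite{BBGN19} and the clones of Feldman, McMillan, and Talwar \cite{FMT21} both split the local output laws into mixtures and reduce to a simpler pair of distributions; see \cite{SCW25} for a unified account. The reduction in \cite{GDD21} is of the clone type and can be shortened by a post-processing argument as in \cite{FMT21}. The shortened proof still has to construct the reduced experiment and then control its random size. We need neither step, although we owe our weights to this line of work: $w_i$ in \eqref{eq:defs} is the conditional probability, given its message, that client $i$ is a clone.

\paragraph{RDP of the shuffle model:} An earlier bound follows from the work of Erlingsson et al.\ \cite{EFM19}, who combine a random swap of inputs with composition. For $\eps_0>1$, Feldman, McMillan, and Talwar \cite{FMT23} later obtained the optimal order $O(\lambda e^{\eps_0}/n)$ for $\lambda$ up to a constant times $n/(\eps_0e^{\eps_0})$. They pass through approximate differential privacy and the clone reduction. Their result is asymptotically better than the bound considered here, but it does not state that bound with its explicit constants and unrestricted parameters.

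\paragraph{Borrowed ideas:} The formula for the likelihood ratio as a conditional expectation is standard; see, e.g., \cite[Lemma~4.2]{Shv26}. Producing mean-zero terms from antisymmetric functions is the basic device of Stein's exchangeable pairs \cite{Ste86}, which Chatterjee \cite{Cha07} applied to concentration. Our rescaling of the local likelihood ratio to $[0,1]$ corresponds to the randomized-response representation of \cite{KOV15}. The last step, a binomial expansion with sub-Gaussian moment bounds, is that of \cite{GDD21}. To our knowledge, the use of Lemmas~\ref{lem:swap} and~\ref{lem:one} in place of a reduction is new.

\subsection*{Paper Organization}

Section~\ref{sec:prelim} fixes the setting, and Section~\ref{sec:main} states the results. Section~\ref{sec:conc} proves that the likelihood ratio is concentrated. Section~\ref{sec:upper} deduces the RDP bounds, and Section~\ref{sec:conclusion} concludes.

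\section{Preliminaries and Problem Formulation}\label{sec:prelim}

\subsection{Privacy Definitions}

\begin{defn}[LDP]
A randomizer $\calR:\calX\to\calY$ with finite or countable range is $\eps_0$-LDP if $\Pr[\calR(d)=y]\le e^{\eps_0}\Pr[\calR(d')=y]$ for all $d,d'\in\calX$ and $y\in\calY$.
\end{defn}

\begin{defn}[RDP \cite{Mir17}]
For $\lambda>1$, the RDP parameter of a mechanism $\calM$ on $\calX^n$ is
\[
\eps(\lambda)=\sup_{\calD,\calD'}\ \frac{1}{\lambda-1}\log\E_{H\sim\calM(\calD')}\left[\left(\frac{\calM(\calD)(H)}{\calM(\calD')(H)}\right)^{\lambda}\right].
\]
The supremum is over ordered pairs of neighboring datasets, that is, datasets differing in one entry.
\end{defn}

We use one quoted result, Hoeffding's lemma \cite{Hoe63}: if $U$ has mean zero and takes values in an interval of length one, then $\E e^{sU}\le e^{s^2/8}$ for all $s\in\bbR$.

\subsection{Problem Formulation}\label{subsec:setup}

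Fix an $\eps_0$-LDP randomizer $\calR$. On input $(d_1,\dots,d_n)$, the shuffle mechanism $\calM$ draws the messages $\calR(d_1),\dots,\calR(d_n)$ independently and permutes them uniformly. Given the histogram of the messages, their order is uniform for every dataset. We may therefore take the output of $\calM$ to be the histogram. Throughout,
\[
c=e^{\eps_0},\qquad \Delta=c-\frac1c,\qquad N=1+\frac{n-1}{2c}.
\]

By symmetry, it suffices to consider $\calD=(d_1,\dots,d_{n-1},d_n)$ and $\calD'=(d_1,\dots,d_{n-1},d_n')$. Let $p_i$ be the law of $\calR(d_i)$ for $i<n$, and let $p$ and $q$ be the laws of $\calR(d_n)$ and $\calR(d_n')$. These laws have a common support, and we discard the other outputs. The ratio of any two of them then lies in $[1/c,c]$.

All expectations below are taken under $\calD'$. That is, $Y_1,\dots,Y_n$ are independent, with $Y_i\sim p_i$ for $i<n$ and $Y_n\sim q$, and $H$ is their histogram. Our task is to bound $\E(1+X)^\lambda$, where
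\[
X=\frac{\calM(\calD)(H)}{\calM(\calD')(H)}-1 .
\]

\section{Main Results}\label{sec:main}

\subsection{Upper Bounds}

\begin{theorem}[Upper Bound 1]\label{thm:one}
For every $n\ge1$, every $\eps_0\ge0$, and every integer $\lambda\ge2$, the shuffle mechanism satisfies
\begin{equation}\label{eq:one}
\eps(\lambda)\le\frac{1}{\lambda-1}\log\left(1+\binom{\lambda}{2}\frac{(e^{\eps_0}-1)^2}{Ne^{\eps_0}}+\sum_{i=3}^{\lambda}\binom{\lambda}{i}\,i\,\Gamma(i/2)\left(\frac{(e^{2\eps_0}-1)^2}{2e^{2\eps_0}N}\right)^{i/2}\right).
\end{equation}
\end{theorem}

\begin{remark}[The Original Theorem]
Theorem~1 of \cite{GDD21} is \eqref{eq:one} with two changes. It has $\overline n=\lfloor\frac{n-1}{2e^{\eps_0}}\rfloor+1\le N$ in place of $N$, and it has the additional term $e^{\eps_0\lambda-\frac{n-1}{8e^{\eps_0}}}$ inside the logarithm. Both changes enlarge the right-hand side, so Theorem~\ref{thm:one} implies it for all values of the parameters. The additional term is at least $1$ whenever $n-1\le8\lambda\eps_0e^{\eps_0}$, and it does not vanish as $\eps_0\to0$.
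\end{remark}

The same argument gives a bound for real orders.

\begin{theorem}[Upper Bound 2]\label{thm:two}
For every $n\ge1$, every $\eps_0\ge0$, and every real $\lambda>1$,
\[
\eps(\lambda)\le\frac{\lambda^2}{\lambda-1}\cdot\frac{(e^{\eps_0}-e^{-\eps_0})^2}{8N}.
\]
\end{theorem}

Since $\Delta\le2(c-1)$, this implies the second upper bound of \cite[Theorem~2]{GDD21}, again without the additional term.

\subsection{Proof Sketch of Theorem~\ref{thm:one}}

Expanding $(1+X)^\lambda$ shows that we need the variance of $X$ and a bound on its higher moments. The next theorem supplies both.

\begin{theorem}[Concentration of the Likelihood Ratio]\label{thm:conc}
For every pair of neighboring datasets, $\E X=0$,
\[
\E X^2\le\frac{(c-1)^2}{cN},\qquad\text{and}\qquad \E e^{sX}\le\exp\left(\frac{s^2\Delta^2}{8N}\right)\quad\text{for all }s\in\bbR.
\]
\end{theorem}

To prove it, we write $X/\Delta=\E[U\mid H]$, where $U$ depends only on the last message. Jensen's inequality applied to this formula would show no amplification. We therefore first add terms $Z_1,\dots,Z_{n-1}$ with $\E[Z_i\mid H]=0$. Each of them is negatively correlated with $U$, and together they cancel all but a fraction $1/N$ of it.

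\section{Proof of Theorem~\ref{thm:conc} -- Concentration of the Likelihood Ratio}\label{sec:conc}

If $\eps_0=0$, then $X=0$. So assume $c>1$, and define
\begin{equation}\label{eq:defs}
V_i=\frac1\Delta\left(\frac{p(Y_i)}{q(Y_i)}-\frac1c\right)\quad(i\le n),\qquad
w_i=\frac{q(Y_i)}{c\,p_i(Y_i)},\quad Z_i=w_i(V_i-V_n)\quad(i<n).
\end{equation}
By LDP, $V_i$ and $w_i$ lie in $[0,1]$. The mean of $V_n$ is $\tau=1/(c+1)$; put $U=V_n-\tau$. The weight $w_i$ changes the law of $Y_i$ from $p_i$ to $q/c$, so
\begin{equation}\label{eq:means}
\E[w_iV_i]=\frac{\tau}{c},\qquad \E[w_i(1-V_i)]=\frac{1-\tau}{c}.
\end{equation}

\begin{lemma}[Exchange]\label{lem:swap}
We have $\E[U\mid H]=X/\Delta$, and $\E[Z_i\mid H]=0$ for every $i<n$.
\end{lemma}

\begin{proof}
Fix a histogram $h$. The factor $p(Y_n)/q(Y_n)=1+\Delta U$ changes the law of $Y_n$ from $q$ to $p$. Hence $\E[(1+\Delta U)\mathbf 1_{\{H=h\}}]=\calM(\calD)(h)$, and dividing by $\calM(\calD')(h)$ gives the first claim. For the second, sum over the vectors $y$ with histogram $h$:
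\[
\E[Z_i\mathbf 1_{\{H=h\}}]=\frac1{c\Delta}\sum_{y}\bigl(p(y_i)q(y_n)-q(y_i)p(y_n)\bigr)\prod_{j\ne i,n}p_j(y_j).
\]
Exchanging $y_i$ and $y_n$ permutes these vectors and negates the summand, so the sum is zero.
\end{proof}

\begin{lemma}[One Client]\label{lem:one}
For $t\in\bbR$, put $\alpha=\tau(e^t-1)$, $\beta=(1-\tau)(1-e^{-t})$, and $g=\alpha+\beta$. Then, for $i<n$,
\[
\E[e^{tZ_i}\mid Y_n]\le e^{(\alpha\beta-gU)/c}.
\]
\end{lemma}

\begin{proof}
Write $Z_i=A-B$, where $A=w_iV_i(1-V_n)$ and $B=w_i(1-V_i)V_n$. Since $A,B\ge0$ and $A+B\le1$, convexity gives $e^{tZ_i}\le Ae^t+Be^{-t}+(1-A-B)$. By \eqref{eq:means},
\[
\E[e^{tZ_i}\mid Y_n]\le1+\frac{\alpha(1-V_n)-\beta V_n}{c}=1+\frac{\alpha\beta-gU}{c}.
\]
The equality holds because $\alpha(1-\tau)-\beta\tau$ and $\alpha\beta$ both equal $\tau(1-\tau)(e^t+e^{-t}-2)$. Now use $1+x\le e^x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conc}]
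By Lemma~\ref{lem:swap}, $\E X=0$ and $2NgX/\Delta=\E[\,2NgU+t\sum_{i<n}Z_i\mid H\,]$. The $Z_i$ are independent given $Y_n$, and $(n-1)/c=2N-2$. So Jensen's inequality and Lemma~\ref{lem:one} give, for every $t\in\bbR$,
\begin{equation}\label{eq:key}
\E e^{2NgX/\Delta}\ \le\ \E\Bigl[e^{2NgU}\prod_{i<n}\E[e^{tZ_i}\mid Y_n]\Bigr]\ \le\ e^{(2N-2)\alpha\beta}\,\E e^{2gU}.
\end{equation}
Both estimates follow from \eqref{eq:key}.

\emph{Exponential moments.} We have $\alpha\beta\le g^2/4$, and $\E e^{2gU}\le e^{g^2/2}$ by Hoeffding's lemma. The right-hand side of \eqref{eq:key} is therefore at most $e^{Ng^2/2}$. As a function of $t$, the quantity $g$ is continuous and tends to $\pm\infty$ as $t\to\pm\infty$. We may thus choose $t$ with $g=s\Delta/(2N)$, which gives the stated bound.

\emph{Variance.} As $t\to0$, we have $g=t+O(t^2)$ and $\alpha\beta=\tau(1-\tau)t^2+O(t^3)$. The variables $X$ and $U$ are bounded and centered, so comparing the coefficients of $t^2$ in \eqref{eq:key} gives
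\[
2N^2\,\E X^2/\Delta^2\le(2N-2)\tau(1-\tau)+2\,\E U^2\le2N\tau(1-\tau).
\]
Here $\E U^2\le\tau(1-\tau)$ because $V_n^2\le V_n$. Finally, $\Delta^2\tau(1-\tau)=(c-1)^2/c$.
\end{proof}

\section{Proofs of Theorem~\ref{thm:one} and Theorem~\ref{thm:two} -- Upper Bounds}\label{sec:upper}

Both theorems are trivial for $\eps_0=0$, so let $c>1$ and fix any pair of neighboring datasets.

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Put $\kappa=\Delta^2/(2N)=(c^2-1)^2/(2c^2N)$. Theorem~\ref{thm:conc} with $s=\pm2u/\kappa$ and Markov's inequality give $\Pr[|X|\ge u]\le2e^{-u^2/\kappa}$ for $u>0$. Hence
\[
\E|X|^i\le\int_0^\infty iu^{i-1}\cdot2e^{-u^2/\kappa}\,du=i\,\Gamma(i/2)\,\kappa^{i/2}.
\]
Use this for $i\ge3$, and the mean and variance from Theorem~\ref{thm:conc} for $i=1,2$:
\[
\E(1+X)^\lambda=\sum_{i=0}^{\lambda}\binom{\lambda}{i}\E X^i
\le1+\binom{\lambda}{2}\frac{(c-1)^2}{cN}+\sum_{i=3}^{\lambda}\binom{\lambda}{i}\,i\,\Gamma(i/2)\,\kappa^{i/2}.
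\]
Taking logarithms and dividing by $\lambda-1$ gives \eqref{eq:one}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Since $0\le1+X\le e^X$, Theorem~\ref{thm:conc} gives $\E(1+X)^\lambda\le\E e^{\lambda X}\le e^{\lambda^2\Delta^2/(8N)}$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Both RDP upper bounds of \cite{GDD21} follow, in stronger form, from the single inequality \eqref{eq:key}, which is proved on the original datasets. The argument does not improve the dependence of the leading term on $\eps_0$; for the optimal order, see \cite{FMT23}. It also uses that all messages are drawn independently from one fixed randomizer. We do not know whether Lemma~\ref{lem:swap} has an equally simple counterpart for the adaptively chosen randomizers of \cite{EFM19,FMT21}.

\end{document}
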